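# Sharp rates for partially linear single-index models without a joint rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ theory for partially linear single-index models rests on a nonsingular information matrix. We find the worst-case rates when only its two diagonal blocks are nonsingular. Dimensions are fixed, the links form a compact Lipschitz class, the index covariates have a smooth positive density on a bounded convex set, and the $q$ linear covariates need only four moments. For a fixed design and an identified class containing no polynomial link of degree at most $2q$, a minimum-distance estimator converges uniformly at rate $n^{-1/(4q+2)}$. At a single identified point whose link is not a polynomial of degree at most $q$, its rate is $n^{-1/(2q+2)}$. For every smooth link of the respective kind, we construct a design for which no estimator does better. Under the second degree restriction, and without identification, a list of $q+1$ candidates locates the index within order $n^{-1/(2q+2)}$, uniformly over the linear covariates. Both the length and the accuracy of the list are optimal. When polynomial links are admitted, the slowest local rate at a globally identified point, over all index dimensions, is $n^{-1/K}$ with $K=\exp(q^{1/2+o(1)})$. Sharp worst-case thresholds for testing and variable selection follow.

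## 1. Introduction

Many regression problems involve two groups of covariates, only one of which can be expected to act linearly. For such data, Carroll et al. (1997) proposed the partially linear single-index model (PLSIM),
$$E(Y\mid Z,X)=\eta(Z^{\mathrm T}\alpha)+X^{\mathrm T}\beta,$$
where $Z\in\mathbb R^p$, $X\in\mathbb R^q$ and the link $\eta$ is unknown. Root-$n$ estimators of $(\alpha,\beta)$ have been obtained by Yu and Ruppert (2002), Xia and Härdle (2006) and Wang et al. (2010). Liang, Liu, Li and Tsai (2010) treated estimation, variable selection and testing together by profile least squares. Later work has added functional covariates [Tang et al. (2017)] and high-dimensional linear parts [Cui, Guo and Zhang (2024)].

Write $\Lambda=Z^{\mathrm T}\alpha$ and $\widetilde\xi=\xi-E(\xi\mid\Lambda)$. The limit theorems of Liang et al. (2010) involve the inverse of the information matrix
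$$\mathbf D=E\begin{pmatrix}\eta'(\Lambda)\widetilde Z\\ \widetilde X\end{pmatrix}^{\otimes2},$$
whose first block must be read on the orthogonal complement of $\alpha$. Their condition (vi), however, asks only that the two diagonal blocks be positive-definite. This does not make $\mathbf D$ invertible when $X$ includes interactions or transformations of $Z$. For instance, let $\eta(u)=u^3$, $\alpha=(1,0)^{\mathrm T}$ and $X=Z_1^2Z_2$. Both blocks are positive and the parameters are identified, yet $\mathbf D$ is singular. It is therefore natural to ask what the blockwise condition alone can guarantee.

Earlier work does not answer this question. Xia, Tong and Li (1999) and Lin and Kulasekera (2007) studied identification when $X=Z$. For parametric models, Sargan (1983) and Rotnitzky et al. (2000) derived slow rates from an assumed finite order of degeneracy. In the PLSIM, the link is infinite-dimensional and $X$ may depend on $Z$ in an arbitrary way, so it is not evident that the order is finite. We know of no earlier rate for this model that allows a singular $\mathbf D$.

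We show that the order is controlled by $q$ alone. Apart from polynomial links of low degree, the worst local rate in an identified model is $n^{-1/(2q+2)}$, and the worst uniform rate is $n^{-1/(4q+2)}$. In the example above, the exact rates are $n^{-1/4}$ and $n^{-1/6}$. If identification is dropped, $q+1$ candidates for the index suffice and can be necessary. Polynomial links are much harder. For them, the order of degeneracy can grow faster than any power of $q$, but it is always subexponential in $q$, whatever the value of $p$.

The closest statistical parallel is in finite mixtures. Heinrich and Kahn (2018) distinguished the uniform rate from the pointwise rate of Chen (1995) and obtained $n^{-1/(4k+2)}$ with $k$ superfluous components. Their components come from one known smooth family, whereas our upper bounds allow an unknown link and arbitrary linear covariates. Our proofs borrow the device of removing ridge functions by directional derivatives [Diaconis and Shahshahani (1984)] and combine it with real algebraic geometry.

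Section 2 introduces the estimators and gives their rates. Section 3 treats tests and variable selection. Section 4 describes the designs behind the lower bounds, and Section 5 discusses what remains open. Proofs are collected in the Appendix.

## 2. Minimum-distance procedure

Let $(Y_i,Z_i,X_i)$, $i=1,\dots,n$, be independent observations from
$$Y=\eta(Z^{\mathrm T}\alpha)+X^{\mathrm T}\beta+\varepsilon, \tag{2.1}$$
where $p\ge2$ and $q\ge1$ are fixed. The law of $(Z,X)$ is called the *design*. Put $\zeta=(\alpha^{\mathrm T},\beta^{\mathrm T})^{\mathrm T}$, $\theta=(\eta,\zeta)$ and $\mu_\theta=\eta(Z^{\mathrm T}\alpha)+X^{\mathrm T}\beta$. The following conditions, with known constants $R$ and $L\ge1$, are in force throughout.

(i) $Z$ takes values in an open convex set $\mathcal Z\subset\{\|z\|\le R\}$. On $\mathcal Z$, its density $f$ is positive and $\lfloor p/2\rfloor+2$ times continuously differentiable.

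(ii) $E\|X\|^4\le L$, $E(\varepsilon\mid Z,X)=0$ and $E(\varepsilon^2\mid Z,X)\le L$.

(iii) $\theta$ belongs to a known closed subset $\Theta$ of $\Theta_L$. The set $\Theta_L$ is defined by $\|\alpha\|=1$, $\alpha_1\ge1/L$, $\|\beta\|\le L$ and the requirement that $\eta:[-R,R]\to[-L,L]$ be $L$-Lipschitz. Links carry the supremum norm, so $\Theta$ is compact.

Let $\deg(\theta)$ be the degree of $\eta$ as a polynomial on the interval $\{z^{\mathrm T}\alpha:z\in\mathcal Z\}$, with $\deg(\theta)=\infty$ if it is not a polynomial there. Let $\lambda(\alpha)$ be the smallest eigenvalue of $E\widetilde X^{\otimes2}$. Under (i), the blockwise condition of Liang et al. (2010) amounts to $\deg(\theta)\ge1$ and $\lambda(\alpha)>0$.

We call $\theta_0$ *identified in* $\Theta$ if $\theta\in\Theta$ and $\mu_\theta=\mu_{\theta_0}$ a.s. imply $\zeta=\zeta_0$. We call it *globally identified* if this implication holds for all measurable links, all $\beta$ and all unit vectors $\alpha$ with $\alpha_1>0$. Global identification implies the blockwise condition at $\theta_0$. Indeed, a constant link would leave $\alpha$ free, and a combination $X^{\mathrm T}b$ that is a function of the index could be absorbed into the link.

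For $\Theta'\subset\Theta$, the minimax risk is
$$\mathcal R_n(\Theta')=\inf_{\tilde\zeta}\sup_{\theta\in\Theta'}E_\theta\|\tilde\zeta-\zeta\|.$$
Local rates at $\theta_0$ refer to the shrinking sets
$$\Theta_n(\theta_0)=\{\theta\in\Theta:E(\mu_\theta-\mu_{\theta_0})^2\le1/n\}.$$

*Convention for lower bounds.* In every lower bound, $\varepsilon$ is standard normal and independent of $(Z,X)$, and $Z$ has any law satisfying (i). The link $\eta_0$ is infinitely differentiable on $\mathbb R$, and $\Theta$ is any closed neighborhood of $\theta_0$ in $\Theta_L$. Both $L$ and $n$ are sufficiently large. The competing procedures may know the design.

### 2.1. Minimum-distance estimator

With $H$ ranging over closed half-spaces, let $\hat\theta=(\hat\eta,\hat\zeta)$ be a measurable minimizer over $\Theta$ of
$$M_n(\theta)=\sup_H\Big|\frac1n\sum_{i=1}^n e_i(\theta)1(Z_i\in H)\Big|+\Big\|\frac1n\sum_{i=1}^n e_i(\theta)X_i\Big\|, \tag{2.2}$$
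where $e_i(\theta)=Y_i-\eta(Z_i^{\mathrm T}\alpha)-X_i^{\mathrm T}\beta$. Indicator instruments were used for estimation by Domínguez and Lobato (2004), and half-spaces were used for model checking by Escanciano (2006). No bandwidth or density estimate is required.

**Theorem 1.** *Let $\theta_0\in\Theta$ satisfy $\deg(\theta_0)>q$.*

(a) *Fix any design with $\lambda(\alpha_0)>0$. If $\theta_0$ is identified in $\Theta$, then*
$$\sup_{\theta\in\Theta_n(\theta_0)}E_\theta\|\hat\zeta-\zeta\|\le Cn^{-1/(2q+2)}.$$
*The identification assumption holds automatically when $\Theta$ is a sufficiently small neighborhood of $\theta_0$.*

(b) *There is a design for which $\theta_0$ is globally identified and $\mathcal R_n\{\Theta_n(\theta_0)\}\ge cn^{-1/(2q+2)}$.*

Two points near $\theta_0$ can be harder to separate from each other than either is from $\theta_0$. As a result, the exponent changes when the neighborhood does not shrink.

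**Theorem 2.**

(a) *Fix any design. Suppose that every $\theta\in\Theta$ is identified in $\Theta$ and satisfies $\deg(\theta)>2q$ and $\lambda(\alpha)>0$. Then*
$$\sup_{\theta\in\Theta}E_\theta\|\hat\zeta-\zeta\|\le Cn^{-1/(4q+2)}.$$
*These assumptions hold automatically on a sufficiently small neighborhood of any $\theta_0$ with $\deg(\theta_0)>2q$ and $\lambda(\alpha_0)>0$.*

(b) *If $\deg(\theta_0)>2q$, there is a design for which $\theta_0$ is globally identified and $\mathcal R_n(\Theta)\ge cn^{-1/(4q+2)}$.*

The constants in these theorems may depend on the design, but the designs in parts (b) do not depend on $n$. Both lower bounds hold for $\alpha$ and $\beta$ separately.

**Remark 1.** The estimator keeps the usual rate in smooth regular problems. Suppose that $\theta_0$ is identified in $\Theta$, that $\mathbf D$ is nonsingular at $\theta_0$ and that $E(X\mid Z=z)$ extends smoothly to $\mathbb R^p$. Then $E_{\theta_0}\|\hat\zeta-\zeta_0\|=O(n^{-1/2})$; see Section A.5.

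### 2.2. List estimator

When $X$ is unrestricted, several indices may produce the same regression function. We therefore allow the procedure to report several candidates, as in list-decodable estimation [Charikar, Steinhardt and Valiant (2017)].

Let $C_0$ be the constant in Lemma 1(a), which depends only on $p,q,R$ and $L$. For $0<\gamma<1$, define
$$\mathcal C_n=\{\theta\in\Theta:M_n(\theta)\le C_0/(\gamma\sqrt n)\}\cup\{\hat\theta\}.$$
Set $\hat\theta^1=\hat\theta$. For $i=2,\dots,q+1$, choose $\hat\theta^i\in\mathcal C_n$ to maximize $\min_{l<i}\|\alpha-\hat\alpha^l\|$. This is the farthest-point rule of Gonzalez (1985).

**Theorem 3.** *Suppose that $\deg(\theta)>q$ for all $\theta\in\Theta$.*

(a) *There is a constant $C$, depending only on $\Theta$, $R$, $L$ and the law of $Z$, with the following property. For every conditional law of $X$ satisfying* (ii) *and every true value $\theta\in\Theta$, with probability at least $1-\gamma$, some $i\le q+1$ satisfies*
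$$\|\hat\alpha^i-\alpha\|+\lambda(\alpha)^{1/2}\|\hat\beta^i-\beta\|\le C(\gamma^2n)^{-1/(2q+2)}.$$

(b) *There are a design and $\rho>0$ such that every list of $q$ estimators misses $\alpha$ by at least $\rho$, with probability at least $1/(q+1)$, at some $\theta\in\Theta$ with $\lambda(\alpha)>0$.*

(c) *For the design in Theorem 1(b) and any fixed $N$, every list of $N$ estimators misses $\alpha$ by at least $c_Nn^{-1/(2q+2)}$, with probability at least $1/4$, at some $\theta\in\Theta$.*

The bound for the index in part (a) uses neither identification nor any rank condition on $X$. The restriction on the degree cannot be relaxed; see Example 4.1.

### 2.3. Polynomial links

We now remove the restriction on the degree. This brings in the quadratic link, which appears in the first simulation model of Liang et al. (2010).

**Theorem 4.** *There is an absolute constant $C_*$ such that the following hold with $K_q=(q+1)^{C_*\sqrt q}$.*

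(a) *For every $p$, every design and every globally identified $\theta_0\in\Theta$,*
$$\sup_{\theta\in\Theta_n(\theta_0)}E_\theta\|\hat\zeta-\zeta\|\le Cn^{-1/K_q}.$$

(b) *If $p(p-1)/2\le q$, there are a design and a globally identified $\theta_0$ with $\eta_0(u)=u^2$ such that $\mathcal R_n\{\Theta_n(\theta_0)\}\ge cn^{-1/2^p}$.*

Let $K^*(q)$ be the infimum of the numbers that can replace $K_q$ in part (a). Taking $p$ as large as part (b) permits, we obtain
$$2^{\lfloor\sqrt{2q}\rfloor}\le K^*(q)\le(q+1)^{C_*\sqrt q}.$$
With $p=8$ and $q=28$, for example, a quadratic link can force the rate $n^{-1/256}$, whereas Theorem 1 guarantees $n^{-1/58}$ for a nonpolynomial link.

Part (a) rests on a Łojasiewicz inequality. General effective versions of that inequality have exponents that grow exponentially with the number of variables [Kollár (1999); Basu and Mohammad-Nezhad (2022)]. The main step of our proof reduces the number of variables to $O(\sqrt q)$.

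## 3. Hypothesis tests and variable selection

### 3.1. Testing parametric components

Following Liang et al. (2010), consider $H_0:\mathbf A\zeta=\boldsymbol\delta$, where $\mathbf A$ and $\boldsymbol\delta$ are given. We reject $H_0$ when
$$T_n=\inf\{\sqrt n\,M_n(\theta):\theta\in\Theta,\ \mathbf A\zeta=\boldsymbol\delta\}>C_0/\gamma.$$

**Theorem 5.**

(a) *The test has level at most $\gamma$ for every $n$. Under the assumptions of Theorem 2(a), its power is at least $1-\gamma$ at every $\theta\in\Theta$ with $\|\mathbf A\zeta-\boldsymbol\delta\|>C(\gamma^2n)^{-1/(4q+2)}$.*

(b) *In Example 4.2, let the first element of $\beta_0$ be zero, and let $0<\rho_n=o(n^{-1/(4q+2)})$. Every level-$\gamma$ test of $\beta_1=0$ has power at most $\gamma+o(1)$ at some $\theta\in\Theta$ with $\beta_1=\rho_n$.*

### 3.2. Selecting variables

Let $\Theta(\rho)$ consist of those $\theta\in\Theta$ for which every nonzero element of $\zeta$ has absolute value at least $\rho>0$.

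**Theorem 6.**

(a) *Under the assumptions of Theorem 2(a), let $n^{1/(4q+2)}\rho_n\to\infty$. Then $\{j:|\hat\zeta_j|>\rho_n/2\}$ equals the support of $\zeta$ with probability tending to one, uniformly over $\Theta(\rho_n)$.*

(b) *In Example 4.2, let $\alpha_0$ and $w$ be the first two coordinate vectors, and let $\beta_0=(0,1,\dots,1)^{\mathrm T}$. If $\rho_n=O(n^{-1/(4q+2)})$, no selection rule is uniformly consistent over $\Theta(\rho_n)$.*

Part (b) applies in particular to SCAD, however its tuning parameters are chosen.

## 4. Examples

In the following four designs, $X$ is bounded and the links are smooth. If $Z$ is given an infinitely differentiable bump density on a ball, the distributional conditions (i)–(iii) and the blockwise condition (vi) of Liang et al. (2010) all hold at $\theta_0$.

Fix a unit vector $w\perp\alpha_0$, and write $u=z^{\mathrm T}\alpha_0$ and $v=z^{\mathrm T}w$. Define
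$$\alpha_\tau=\frac{\alpha_0+\tau w}{\sqrt{1+\tau^2}},\qquad \eta_\tau(x)=\eta_0\big(x\sqrt{1+\tau^2}\big),\qquad h_j(z)=\frac{v^j\eta_0^{(j)}(u)}{j!}.$$
By Taylor's theorem, for each $k$ and uniformly on $\mathcal Z$,
$$\eta_\tau(z^{\mathrm T}\alpha_\tau)=\eta_0(u+\tau v)=\sum_{j=0}^k\tau^jh_j(z)+O(|\tau|^{k+1}). \tag{4.1}$$

**Example 4.1.** Let $\deg(\theta_0)>q$ and $X_j=h_j(Z)$ for $j=1,\dots,q$. Put $\beta_\tau=\beta_0-(\tau,\tau^2,\dots,\tau^q)^{\mathrm T}$ and $\theta_\tau=(\eta_\tau,\alpha_\tau,\beta_\tau)$. Then
$$\mu_{\theta_\tau}-\mu_{\theta_0}=O(|\tau|^{q+1}). \tag{4.2}$$
If instead $\eta_0$ is a polynomial of degree $k$ with $1\le k\le q$, use $h_1,\dots,h_k$ and complete $X$ with independent random signs whose coefficients are held fixed. The expansion is then exact. A continuum of indices gives the same law, so no list of fixed length is consistent.

**Example 4.2.** Let $\deg(\theta_0)>2q$ and $X_j=h_{2j-1}(Z)$ for $j=1,\dots,q$. Put
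$$\theta_\tau^+=(\eta_\tau,\alpha_\tau,\beta_0),\qquad \theta_\tau^-=\big(\eta_{-\tau},\alpha_{-\tau},\beta_0+2(\tau,\tau^3,\dots,\tau^{2q-1})^{\mathrm T}\big).$$
The even terms of (4.1) agree at these two points, and the linear part absorbs the first $q$ odd terms. Hence
$$\mu_{\theta_\tau^+}-\mu_{\theta_\tau^-}=O(|\tau|^{2q+1}). \tag{4.3}$$

**Example 4.3.** For small $\kappa>0$, choose distinct unit vectors $\alpha^0=\alpha_0,\alpha^1,\dots,\alpha^q$ within $\kappa$ of $\alpha_0$. Let
$$X_j=\kappa^{-1}\{\eta_0(Z^{\mathrm T}\alpha^j)-\eta_0(Z^{\mathrm T}\alpha^0)\},\qquad j=1,\dots,q.$$
With $\mathbf e_j$ denoting a coordinate vector, put $\beta^0=\beta_0$ and $\beta^j=\beta_0-\kappa\mathbf e_j$. The $q+1$ points $\theta^j=(\eta_0,\alpha^j,\beta^j)$ have the same regression function.

**Example 4.4.** Let $\eta_0(u)=u^2$ and $\alpha_0=\mathbf e_1$. Let $\mathcal V$ be the space of symmetric $p\times p$ matrices $B$ with
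$$B_{11}=B_{pp}=0,\qquad B_{jj}=B_{1,j+1}\quad(2\le j<p).$$
It has dimension $p(p-1)/2$. Let $X$ consist of the variables $Z^{\mathrm T}BZ$, for $B$ in a basis of $\mathcal V$, completed with independent random signs if $q$ is larger.

Put $t_j=\tau^{2^{j-2}}$ and $a=(1,t_2,\dots,t_p)^{\mathrm T}$. Then
$$B_\tau=aa^{\mathrm T}-\mathbf e_1\mathbf e_1^{\mathrm T}-t_p^2\,\mathbf e_p\mathbf e_p^{\mathrm T}\in\mathcal V.$$
In this example, let $\theta_\tau$ have index $a/\|a\|$, link $x\mapsto\|a\|^2x^2$ and linear part $X^{\mathrm T}\beta_0-Z^{\mathrm T}B_\tau Z$. We obtain
$$\mu_{\theta_\tau}-\mu_{\theta_0}=\tau^{2^{p-1}}Z_p^2. \tag{4.4}$$
Repeated squaring is the standard source of large Łojasiewicz exponents [see Basu and Mohammad-Nezhad (2022), Example 1]. The example shows that it can occur within a PLSIM.

**Remark 2.** The difficulty persists when $X$ is only close to a function of $Z$. In Example 4.2, add independent $N(0,\omega^2I_q)$ noise to $X$, where $0<\omega\le1$. This makes $\mathbf D$ nonsingular but changes (4.3) by only $O(\omega|\tau|)$ in $L^2$. Inequality (A.3) then gives $\mathcal R_n(\Theta)\ge c\min\{n^{-1/(4q+2)},(\omega\sqrt n)^{-1}\}$, with $c$ independent of $\omega$.

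## 5. Discussion

Under conditions (i)–(iii), global identification of a PLSIM already implies a polynomial rate, with an exponent bounded in terms of the number of linear covariates. For nonpolynomial links, the local, uniform and list exponents found here are exact in the worst case over designs. A particular design may, of course, allow faster rates.

Three questions remain. For polynomial links, our bounds on $\log K^*(q)$ differ by a factor of order $\log q$. We have not determined whether profile least squares attains the optimal rates when $\mathbf D$ is singular. Finally, (2.2) requires a global search over $\alpha$, and we make no claim about its computational cost when $p$ is large.

## Appendix: Proofs of theorems

### A.1. Preliminary lemmas

Write $r_\theta(z)=\eta(z^{\mathrm T}\alpha)$ and $m(z)=E(X\mid Z=z)$. By (i) and (ii), $m$ is locally integrable on $\mathcal Z$. All derivatives are taken in the sense of distributions on $\mathcal Z$.

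We represent an index by $t=(t_2,\dots,t_p)^{\mathrm T}$, where $t_j=\alpha_j/\alpha_1$. On $\Theta_L$, this change of coordinates is bounded and bi-Lipschitz. For $j=2,\dots,p$, put $\Delta_j^t=\partial_j-t_j\partial_1$, so that
$$\Delta_j^{\bar t}=\Delta_j^t+(t_j-\bar t_j)\partial_1. \tag{A.1}$$
Hyperplane sections of $\mathcal Z$ are convex. Hence a locally integrable function is almost everywhere a function of $z^{\mathrm T}\alpha$ if and only if every $\Delta_j^t$ annihilates it. Also, for $k\ge1$, we have $\partial_1^kr_\theta\ne0$ if and only if $\deg(\theta)\ge k$.

Given a finite set $\Phi\subset C_c^\infty(\mathcal Z)$, define the seminorms
$$|F|_k=\max\{|\langle F,\partial^\nu\varphi\rangle|:\varphi\in\Phi,\ |\nu|\le k\}.$$
The population version of (2.2) is the pseudometric
$$d(\theta,\bar\theta)=\sup_H|E(\mu_\theta-\mu_{\bar\theta})1(Z\in H)|+\|E(\mu_\theta-\mu_{\bar\theta})X\|.$$
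It is bounded and continuous on $\Theta_L^2$, and $d^2\le CE(\mu_\theta-\mu_{\bar\theta})^2$.

**Lemma 1.** *In parts* (a)–(c), *the constants do not depend on the conditional law of $(X,\varepsilon)$ given $Z$.*

(a) *If $\theta\in\Theta$ is the true value, then $U_n=\sup_{\bar\theta\in\Theta_L}|M_n(\bar\theta)-d(\theta,\bar\theta)|$ satisfies $EU_n\le C_0n^{-1/2}$. Moreover, $d(\hat\theta,\theta)\le2U_n$.*

(b) *For each $\Phi$ and $k$, $\ |r_\theta-r_{\bar\theta}+m^{\mathrm T}(\beta-\bar\beta)|_k\le Cd(\theta,\bar\theta)$.*

(c) *We have $E(\mu_\theta-\mu_{\bar\theta})^2\le Cd(\theta,\bar\theta)$ and*
$$\lambda(\alpha)^{1/2}\|\beta-\bar\beta\|\le C\{\|\alpha-\bar\alpha\|+d(\theta,\bar\theta)^{1/2}\}. \tag{A.2}$$

(d) *The function $\lambda$ is lower semicontinuous.*

*Proof.* (a) The functions $(Y-\mu_{\bar\theta})1(Z\in H)$ and $(Y-\mu_{\bar\theta})X_l$ have the envelope $(|\varepsilon|+2L+2L\|X\|)(1+\|X\|)$, whose second moment is bounded by (ii). The set $\Theta_L$ has a $\delta$-net of logarithmic size $C/\delta$, and half-spaces form a VC class. The uniform entropy of these functions is therefore at most $C/\delta$, and its square root is integrable at zero.

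Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected supremum of the empirical process by a multiple of the entropy integral times the $L^2$ norm of the envelope. This proves the first claim. The second follows from $d(\hat\theta,\theta)\le M_n(\hat\theta)+U_n\le M_n(\theta)+U_n\le2U_n$.

(b) Put $e=\mu_\theta-\mu_{\bar\theta}$. For a Lipschitz function $g$ and a unit vector $a$,
$$g(a^{\mathrm T}z)=g(-R)+\int_{-R}^Rg'(x)1(a^{\mathrm T}z\ge x)\,dx.$$
It follows that $|E\{e\,g(a^{\mathrm T}Z)\}|\le(\|g\|_\infty+2R\|g'\|_\infty)d$. In particular, $|E\{e\exp(\mathrm is^{\mathrm T}Z)\}|\le C(1+\|s\|)d$.

For $\varphi\in C_c^\infty(\mathcal Z)$, the function $\psi=\varphi/f$ has compact support and more than $p/2+1$ continuous derivatives. By the Cauchy–Schwarz inequality, its Fourier transform satisfies $\int(1+\|s\|)|\hat\psi(s)|\,ds<\infty$. Fourier inversion now gives
$$\Big|\int E(e\mid Z=z)\varphi(z)\,dz\Big|=|E\{e\,\psi(Z)\}|\le C_\varphi d.$$
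Apply this to the finitely many test functions that define $|\cdot|_k$.

(c) Write $Ee^2=E(er_\theta)-E(er_{\bar\theta})+(\beta-\bar\beta)^{\mathrm T}E(eX)$. Each term is at most $Cd$ in absolute value. Next,
$$X^{\mathrm T}(\beta-\bar\beta)+(\eta-\bar\eta)(Z^{\mathrm T}\alpha)=e+\bar\eta(Z^{\mathrm T}\bar\alpha)-\bar\eta(Z^{\mathrm T}\alpha).$$
The left side has $L^2$ norm at least $\lambda(\alpha)^{1/2}\|\beta-\bar\beta\|$, which proves (A.2).

(d) Let $\alpha^i\to\alpha$ with $\lambda(\alpha^i)$ convergent. Choose unit vectors $b^i$ attaining $\lambda(\alpha^i)$, and put $g_i=E(X^{\mathrm T}b^i\mid Z^{\mathrm T}\alpha^i)$. Along a subsequence, $b^i\to b$ and $g_i\to g$ weakly in $L^2(f)$. For each test function $\varphi$, we have $\int g_i\Delta_j^{t^i}\varphi=0$ and $\Delta_j^{t^i}\varphi/f\to\Delta_j^t\varphi/f$ uniformly. Thus $g$ is a function of $z^{\mathrm T}\alpha$. Weak lower semicontinuity of the norm gives $\lambda(\alpha)\le E(X^{\mathrm T}b-g)^2\le\lim\lambda(\alpha^i)$. ∎

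The next lemma says that approximate ridge functions with well-separated directions are linearly independent.

**Lemma 2.** *Let $k\ge1$, and let $F_0,\dots,F_k$ be linearly dependent distributions with $|\partial_1^kF_i|_0\ge1$ for all $i$. Let $t^0,\dots,t^k$ lie in a bounded set and have pairwise distances at least $\rho$. Then*
$$\max_{i,j}|\Delta_j^{t^i}F_i|_{k-1}\ge c_1\rho^k,$$
*where $c_1>0$ depends only on $k$, $p$ and the bounded set.*

*Proof.* Denote the maximum by $\delta$. After relabeling, $F_0=\sum_{i\ge1}a_iF_i$ with $|a_i|\le1$. For each $i\ge1$, choose $j(i)$ such that $s_i=t^0_{j(i)}-t^i_{j(i)}$ satisfies $|s_i|\ge\rho/\sqrt p$. Put $A=\prod_{i=1}^k\Delta_{j(i)}^{t^i}$.

The factors commute, so $|AF_i|_0\le C\delta$ for $i\ge1$. Hence $|AF_0|_0\le C\delta$. By (A.1), the operator $A-(\prod_is_i)\partial_1^k$ is a sum of terms that each contain a factor $\Delta_j^{t^0}$. Therefore $\prod_i|s_i|\cdot|\partial_1^kF_0|_0\le C\delta$, as required. ∎

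For a fixed space, separation of several directions yields a bound for a single direction.

**Lemma 3.** *Fix $\Phi$, a point $t^*$ and a space $W$ of distributions with $\dim W\le k$. There are $c,\rho_0>0$ such that*
$$\max_j|\Delta_j^tF|_{k-1}\ge c\|t-t^*\|^k$$
*whenever $\|t-t^*\|<\rho_0$, $F\in W$ and $|\partial_1^kF|_0\ge1$.*

*Proof.* Take $c=c_1(k+1)^{-k}$, where $c_1$ corresponds to the unit ball about $t^*$. Let $S$ be the set of values $\|t-t^*\|\in(0,1]$ at which the inequality fails for some admissible $F$. In coordinates on $W$, all the conditions involved are semialgebraic. By the Tarski–Seidenberg theorem, $S$ is a finite union of points and intervals.

If $0$ were a limit point of $S$, then $S$ would contain $\rho,2\rho,\dots,(k+1)\rho$ for some $\rho>0$. The corresponding points $t^i$ are at least $\rho$ apart, and the corresponding $k+1$ elements of $W$ are linearly dependent. Lemma 2 would give $c_1\rho^k<c\{(k+1)\rho\}^k=c_1\rho^k$, a contradiction. ∎

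Finally, we recall the two-point method [Tsybakov (2009), Chapter 2]. With standard normal errors, the Kullback–Leibler divergence between the sample laws at $\theta$ and $\bar\theta$ is $\mathrm{KL}=nE(\mu_\theta-\mu_{\bar\theta})^2/2$. Their total variation distance satisfies $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$. The risks of an estimator at the two points sum to at least $(1-\mathrm{TV})\|\zeta-\bar\zeta\|$. In particular,
$$nE(\mu_\theta-\mu_{\bar\theta})^2\le\tfrac14\quad\Longrightarrow\quad \mathrm{TV}\le\tfrac14\quad\text{and}\quad\mathcal R_n(\{\theta,\bar\theta\})\ge\tfrac38\|\zeta-\bar\zeta\|. \tag{A.3}$$
The same holds with $\alpha$ or $\beta$ in place of $\zeta$.

### A.2. Proof of Theorem 1

*Step I.* We show that
$$\|\zeta-\zeta_0\|^{q+1}\le Cd(\theta,\theta_0)\qquad(\theta\in\Theta). \tag{A.4}$$
Let $k=q+1$, and choose $\Phi$ with $|\partial_1^kr_{\theta_0}|_0\ge2$. Put
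$$W=\operatorname{span}(r_{\theta_0},m_1,\dots,m_q),\qquad F=r_{\theta_0}+m^{\mathrm T}(\beta_0-\beta).$$
For $\zeta$ near $\zeta_0$, we have $|\partial_1^kF|_0\ge1$. Since $\Delta_j^tr_\theta=0$, Lemma 1(b) gives
$$|\Delta_j^tF|_{k-1}\le C|F-r_\theta|_k\le Cd(\theta,\theta_0).$$
Lemma 3 yields $\|\alpha-\alpha_0\|^k\le Cd$. Inequality (A.2), applied with $\lambda(\alpha_0)$, gives the same bound for $\beta$, because $k\ge2$ and $d$ is bounded.

This proves (A.4) for $\zeta$ near $\zeta_0$ without assuming identification, so it also proves local identification. On the compact remainder of $\Theta$, identification and Lemma 1(c) bound $d(\cdot,\theta_0)$ away from zero. Thus (A.4) holds on all of $\Theta$.

*Step II.* If the true value $\theta$ lies in $\Theta_n(\theta_0)$, then $d(\theta,\theta_0)\le Cn^{-1/2}$ and $d(\hat\theta,\theta_0)\le2U_n+Cn^{-1/2}$. Apply (A.4) to both $\theta$ and $\hat\theta$. Lemma 1(a) and Jensen's inequality then give part (a).

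*Step III.* We verify global identification in Examples 4.1 and 4.2 together. Let $l$ be the largest subscript among the $h_j$ included in $X$, so that $l<\deg(\theta_0)$. Suppose that $F=h_0+\sum_jb_jh_j$, with the sum over these subscripts, equals $g(z^{\mathrm T}\alpha)$ almost everywhere. Since $F$ is smooth, $g$ may be taken smooth.

If $w^{\mathrm T}\alpha\ne0$, then $\partial_w^{l+1}F=0$ forces $g$ to be a polynomial of degree at most $l$. Thus $F$ is such a polynomial in $(u,v)$. Comparing coefficients of $v^0$ for each $u$ gives $\deg(\theta_0)\le l$, a contradiction.

Therefore $w^{\mathrm T}\alpha=0$ and $\partial_wF=0$. Comparing coefficients gives $b_j\eta_0^{(j)}\equiv0$, so $b=0$. Since $\eta_0$ is not constant, $\alpha=\alpha_0$.

In Example 4.1, now take $\tau=cn^{-1/(2q+2)}$ with $c$ small. By (4.2), $\theta_\tau\in\Theta_n(\theta_0)$ and (A.3) applies to $\theta_\tau$ and $\theta_0$. Both $\|\alpha_\tau-\alpha_0\|$ and $\|\beta_\tau-\beta_0\|$ are at least $\tau/2$. This proves part (b). ∎

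### A.3. Proof of Theorem 2

The upper bound will follow from the inequality
$$\|\zeta-\bar\zeta\|^{2q+1}\le Cd(\theta,\bar\theta). \tag{A.5}$$

*Step I.* Fix $\theta^*$ with $\deg(\theta^*)>2q$ and $\lambda(\alpha^*)>0$. We prove (A.5) when $\alpha$ and $\bar\alpha$ are close to $\alpha^*$, and $r_\theta$ and $r_{\bar\theta}$ are uniformly close to $r_{\theta^*}$ on $\mathcal Z$. Let $k=2q$, and choose $\Phi$ so that $|\partial_1^{k+1}r|_0\ge2$ for all $r$ that close to $r_{\theta^*}$.

Put $\rho=\|t-\bar t\|$, and suppose that $\rho>0$. By symmetry, assume that $\|t-t^*\|\ge\rho/2$. Choose $j$ such that $s=t_j-\bar t_j$ satisfies $|s|\ge\rho/\sqrt p$. By (A.1),
$$\Delta_j^{\bar t}\{r_\theta-r_{\bar\theta}+m^{\mathrm T}(\beta-\bar\beta)\}=s(\partial_1r_\theta-F),\qquad F=-s^{-1}\Delta_j^{\bar t}m^{\mathrm T}(\beta-\bar\beta).$$
Although both links vary, $F$ belongs to one of the $p-1$ fixed spaces
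$$W_j=\operatorname{span}(\partial_1m_1,\dots,\partial_1m_q,\partial_jm_1,\dots,\partial_jm_q),$$
each of dimension at most $2q$. Lemma 1(b) gives $|F-\partial_1r_\theta|_k\le C_1d/\rho$.

If $C_1d/\rho>1$, then $d\ge c\rho^{2q+1}$ because $\rho$ is bounded. Otherwise $|\partial_1^kF|_0\ge1$. Every $\Delta_i^t$ annihilates $\partial_1r_\theta$, so Lemma 3 yields
$$c(\rho/2)^{2q}\le\max_i|\Delta_i^tF|_{k-1}\le Cd/\rho.$$
In both cases $\rho^{2q+1}\le Cd$, and this is trivial when $\rho=0$. Inequality (A.2) and Lemma 1(d) give the corresponding bound for $\beta-\bar\beta$. This proves the local form of (A.5). Together with the choice of $\Phi$ and Lemma 1(d), it also proves the last sentence of part (a).

*Step II.* Suppose that (A.5) fails on $\Theta^2$ for every $C$. Then there are convergent sequences with $d(\theta^i,\bar\theta^i)<i^{-1}\|\zeta^i-\bar\zeta^i\|^{2q+1}$. By Lemma 1(c), their limits have the same regression function. By identification, the limits share $\zeta$, and hence they share the function $r$ on $\mathcal Z$. This contradicts Step I.

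Consequently $\|\hat\zeta-\zeta\|\le CU_n^{1/(2q+1)}$ for every true value in $\Theta$. Jensen's inequality gives part (a).

*Step III.* Global identification in Example 4.2 was shown in Section A.2. Take $\tau=cn^{-1/(4q+2)}$ with $c$ small. By (4.3), inequality (A.3) applies to $\theta_\tau^+$ and $\theta_\tau^-$. Their indices and their linear coefficients each differ by at least $\tau$. This proves part (b). ∎

### A.4. Proof of Theorem 3

(a) Let $k=q+1$. By compactness, there is a finite $\Phi$ such that $|\partial_1^kr_{\bar\theta}|_0\ge2$ for all $\bar\theta\in\Theta$. This choice does not involve $X$.

Put $\delta=C_0/(\gamma\sqrt n)$. By Markov's inequality, $U_n\le\delta$ with probability at least $1-\gamma$. On this event, $\theta\in\mathcal C_n$ and every member of $\mathcal C_n$ is within $d$-distance $2\delta$ of $\theta$.

Write $\hat\theta^0=\theta$ and $\rho=\min_{i\ge1}\|\hat\alpha^i-\alpha\|$. Since $\theta$ was available at every stage of the farthest-point rule, $\hat\alpha^0,\dots,\hat\alpha^{q+1}$ have pairwise distances at least $\rho$. The $q+2$ functions
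$$F_i=r_\theta+m^{\mathrm T}(\beta-\hat\beta^i),\qquad i=0,\dots,q+1,$$
lie in a space of dimension at most $q+1$, so they are linearly dependent. Lemma 1(b) gives $|F_i-r_{\hat\theta^i}|_k\le C_1\delta$.

If $C_1\delta\le1$, Lemma 2 yields $\rho^{q+1}\le C\delta$. If $C_1\delta>1$, the same bound holds because $\rho\le2$. Inequality (A.2) then bounds the error of the corresponding $\hat\beta^i$. None of these constants depends on the conditional law of $X$.

(b) In Example 4.3, take $\kappa$ so small that all $\theta^j$ belong to $\Theta$. We first check that $\lambda(\alpha^i)>0$. Any combination $X^{\mathrm T}b$ has the form $\sum_{j=0}^qa_jr_{\theta^j}$, with $a_j=b_j/\kappa$ for $j\ge1$ and $\sum_ja_j=0$. Suppose that it is a function of $z^{\mathrm T}\alpha^i$, and fix $j\ne i$.

For each $l\ne j$, apply an operator $\Delta^{t^l}$ in a coordinate where $t^l$ and $t^j$ differ. By (A.1), this leaves $a_j\partial_1^qr_{\theta^j}=0$, so $a_j=0$. Since the coefficients sum to zero, they all vanish and $b=0$.

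Let $\rho$ be half the smallest distance between the $\alpha^j$. Any $q$ points miss at least one $\alpha^j$ by $\rho$ or more. The $q+1$ sample laws coincide, so some $\alpha^j$ is missed with probability at least $1/(q+1)$.

(c) In Example 4.1, consider $\theta_{i\tau}$ for $i=1,\dots,2N$, where $\tau=cn^{-1/(2q+2)}$. If $c$ is small enough, depending on $N$, each sample law is within total variation $1/4$ of the law at $\theta_0$. The indices are at least $\tau/2$ apart, so a list of $N$ points misses at least $N$ of them by $\tau/4$ or more. One of them is therefore missed with probability at least $1/2$ under $\theta_0$, and at least $1/4$ under its own law. ∎

### A.5. Proof of Theorem 4

We first show that the approximate rank-one elements of an $N$-dimensional space of symmetric matrices can be described by $O(\sqrt N)$ variables. Put $a_t=(1,t^{\mathrm T})^{\mathrm T}$, and let $J_t$ be the matrix with columns $\mathbf e_j-t_j\mathbf e_1$, $j=2,\dots,p$. Thus $a_t^{\mathrm T}J_t=0$. For $g\in\mathbb R^p$, write $g_{-1}$ for its last $p-1$ elements. Matrices carry the Frobenius norm.

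**Lemma 4.** *Let $\mathcal M$ be a space of symmetric $p\times p$ matrices of dimension at most $N$. Put $k=2\lceil\sqrt N\rceil$, and let $t$ range over a bounded set. There are constants $C,\delta_0>0$ and finitely many polynomial maps $g:\mathbb R^{k+2}\to\mathbb R^p$, of degree at most $2N-1$, with the following property. If $0<\delta\le\delta_0$ and $\operatorname{dist}(a_ta_t^{\mathrm T},\mathcal M)\le\delta$, then for one of these maps and some $\xi$,*
$$g_1(\xi)\ne0,\qquad\|g_{-1}(\xi)/g_1(\xi)-t\|\le C\delta^{1/2}.$$

*Proof. Step I.* Let $S$ be a space of symmetric $(p-1)\times(p-1)$ matrices with $\dim S\le N$. We claim that $B\mapsto(Bw_1,\dots,Bw_k)$ is injective on $S$ for some vectors $w_1,\dots,w_k$.

Start with $S_0=S$. Choose $w_i$ to maximize $\dim(S_{i-1}w_i)$, and put $S_i=\{B\in S_{i-1}:Bw_i=0\}$. These maximal dimensions sum to at most $N$. Hence, for some $i\le\lceil\sqrt N\rceil$, the space $V=S_{i-1}w_i$ has dimension $s\le\sqrt N$.

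We now use the maximal-rank argument of Flanders (1962). Let $B_1w_i,\dots,B_sw_i$ be a basis of $V$, with $B_l\in S_{i-1}$. Suppose that $B\in S_i$ and $Bw\notin V$ for some $w$. For small $\tau\ne0$, the vectors $B_l(w_i+\tau w)$ and $B(w_i+\tau w)=\tau Bw$ are then linearly independent, contrary to maximality.

Thus every $B\in S_i$ has its range in $V$. By symmetry, it vanishes on $V^\perp$. Appending a basis of $V$ to $w_1,\dots,w_i$, and padding with zero vectors, proves the claim.

A tuple that works for $S$ also works, with a uniform constant, for nearby subspaces. Grassmannians are compact. There are therefore finitely many tuples and $c>0$ such that, for each $S$, one of these tuples satisfies $\|(Bw_i)_{i\le k}\|\ge c\|B\|$ on $S$.

*Step II.* Given $t$, choose such a tuple for $S=\{J_t^{\mathrm T}BJ_t:B\in\mathcal M\}$. For $x\in\mathbb R^k$, define a linear map on $\mathcal M$ by
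$$T_xB=\big(B(-x_i,w_i^{\mathrm T})^{\mathrm T}\big)_{i\le k}.$$
Take $x_i=t^{\mathrm T}w_i$. Then $T_xB=(BJ_tw_i)_{i\le k}$, and so
$$\|J_t^{\mathrm T}BJ_t\|\le C\|T_xB\|\qquad(B\in\mathcal M). \tag{A.6}$$
The element of $\mathcal M$ nearest to $a_ta_t^{\mathrm T}$ has norm at least $1/2$, and $T_x$ maps it to a vector of size $O(\delta)$. Hence the least eigenvalue $\sigma$ of $G=T_x^*T_x+\delta^2I$ satisfies $0<\sigma\le C\delta^2$.

Work in a fixed orthonormal basis of $\mathcal M$. The longest column $G^{-1}\mathbf e_l$ of $G^{-1}$ has norm at least $(\sigma\sqrt N)^{-1}$, while
$$\|T_xG^{-1}\mathbf e_l\|^2\le\mathbf e_l^{\mathrm T}G^{-1}\mathbf e_l\le\sigma^{-1}.$$
Let $B\in\mathcal M$ be the corresponding column of the adjugate of $G$. It is nonzero, and it is a polynomial in $(x,\delta)$ of degree at most $2N-2$. Moreover, $\|T_xB\|\le C\delta\|B\|$. By (A.6), $\|J_t^{\mathrm T}BJ_t\|\le C\delta\|B\|$.

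*Step III.* If some column $B(\mathbf e_j-t_j\mathbf e_1)$ of $BJ_t$ has norm at least $\delta^{1/2}\|B\|$, let $g$ be that column. Otherwise let $g=B\mathbf e_1$. In the second case, $\|BJ_t\|\le C\delta^{1/2}\|B\|$, which forces $\|g\|\ge c\|B\|$ for small $\delta$. In both cases,
$$\|g_{-1}-g_1t\|=\|J_t^{\mathrm T}g\|\le C\delta^{1/2}\|g\|.$$
For small $\delta$, this implies $|g_1|\ge c\|g\|>0$ and gives the stated approximation. The vector $g$ is the value at $\xi=(x,\delta,t_j)$ of a polynomial map of degree at most $2N-1$. The map is determined by the tuple, the subscripts $l$ and $j$, and the case, so only finitely many maps occur. ∎

We now prove part (a) of the theorem in three steps and part (b) in a fourth.

*Step I: Reduction to a polynomial.* Write $r_0=r_{\theta_0}$, let $t^0$ represent $\alpha_0$, and put
$$F_b=r_0+m^{\mathrm T}b,\qquad W=\operatorname{span}(r_0,m_1,\dots,m_q),\qquad\Sigma=E\{X-m(Z)\}^{\otimes2}.$$
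Choose $\Phi$ so that $|\cdot|_0$ is a norm on the finite-dimensional span of all first and second derivatives of elements of $W$. Define
$$Q(t,b)=\sum_{j=2}^p\sum_{\varphi\in\Phi}\langle\Delta_j^tF_b,\varphi\rangle^2+b^{\mathrm T}\Sigma b.$$
For $b=\beta_0-\beta$, we have $b^{\mathrm T}\Sigma b\le E(\mu_\theta-\mu_{\theta_0})^2$. Parts (b) and (c) of Lemma 1 therefore give
$$Q(t,\beta_0-\beta)\le Cd(\theta,\theta_0). \tag{A.7}$$

If $Q(t,b)=0$, then $F_b$ is a function of $z^{\mathrm T}a_t$ and $\mu_{\theta_0}=F_b(Z)+X^{\mathrm T}(\beta_0-b)$ a.s. By global identification, $(t^0,0)$ is the only zero of $Q$. In particular, the quadratic form $Q(t^0,\cdot)$ is positive-definite. For $t$ near $t^0$, the minimizer $b(t)$ of $Q(t,\cdot)$ is thus smooth, with $b(t^0)=0$. The Schur complement formula gives
$$Q(t,b)\asymp P(t)+\|b-b(t)\|^2, \tag{A.8}$$
where $P(t)\ge0$ is the determinant of the symmetric $(q+1)\times(q+1)$ matrix that represents $Q(t,\cdot)$ as a form in $(1,b)$. The polynomial $P$ has degree at most $2q+2$ and an isolated zero at $t^0$.

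It suffices to prove that, near $t^0$,
$$P(t)\ge c\|t-t^0\|^K\quad\text{for some }K\text{ with }2\le K\le(q+1)^{O(\sqrt q)}. \tag{A.9}$$
Indeed, (A.7)–(A.9) give $\|\zeta-\zeta_0\|^K\le Cd(\theta,\theta_0)$ locally. The arguments of Section A.2 then yield the rate $n^{-1/(2K)}$.

*Step II: The inequality along a parametrized set.* We use effective quantifier elimination in the following form [Basu, Pollack and Roy (2006), Theorem 14.16]. If a subset of $\mathbb R^{s+2}$ is described by sign conditions on polynomials of degree at most $D\ge2$, then its projection to $\mathbb R^2$ is described by sign conditions on polynomials of degree at most $D^{O(s)}$. The implied constant is absolute.

Let $g$ be one of the maps in Lemma 4 with $N=q+1$. Consider the triples $(\xi,\rho,y)$ such that
$$g_1(\xi)\ne0,\qquad\|g_{-1}(\xi)/g_1(\xi)-t^0\|^2=\rho^2,\qquad P\{g_{-1}(\xi)/g_1(\xi)\}\le y.$$
After denominators are cleared, the degrees are at most $(2q+2)^2$. The projection to $(\rho,y)$ is therefore described by polynomials of degree at most $K_1=(q+1)^{O(\sqrt q)}$.

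For small $\rho>0$ with a nonempty fiber, let $y(\rho)$ be the infimum of that fiber. It is bounded, and it is positive because $t^0$ is an isolated zero of $P$. The point $(\rho,y(\rho))$ lies on the boundary of the projection, so one of the finitely many nonzero describing polynomials vanishes there. Divide that polynomial by the largest possible power of $y$ and call the result $A$. Then $A(\cdot,0)\not\equiv0$, and for small $\rho$,
$$c\rho^{K_1}\le|A(\rho,0)|=|A(\rho,0)-A\{\rho,y(\rho)\}|\le Cy(\rho).$$
Consequently,
$$P(\bar t)\ge c\|\bar t-t^0\|^{K_1}\quad\text{for all }\bar t=g_{-1}(\xi)/g_1(\xi)\text{ near }t^0. \tag{A.10}$$

*Step III: Proof of (A.9).* For $\varphi\in\Phi$, let $\mathsf H_\varphi(F)$ be the symmetric matrix with entries $\langle\partial_i\partial_jF,\varphi\rangle$. The space $\mathsf H_\varphi(W)$ has dimension at most $q+1$.

Fix $t\ne t^0$ near $t^0$, and put $\epsilon=P(t)^{1/2}$ and $F=F_{b(t)}$. By (A.8), $|\Delta_j^tF|_0\le C\epsilon$. A norm on a finite-dimensional space dominates every seminorm, so $|\Delta_j^tF|_1\le C\epsilon$ as well. Hence $\mathsf H_\varphi(F)J_t=O(\epsilon)$ and, by symmetry,
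$$\mathsf H_\varphi(F)=\{\mathsf H_\varphi(F)\}_{11}\,a_ta_t^{\mathrm T}+O(\epsilon).$$

*Case 1: $\|\mathsf H_\varphi(F)\|\ge\epsilon^{1/2}$ for some $\varphi$.* Then $a_ta_t^{\mathrm T}$ is within $C\epsilon^{1/2}$ of $\mathsf H_\varphi(W)$. Lemma 4 supplies a point $\bar t$ as in (A.10) with $\|\bar t-t\|\le C\epsilon^{1/4}$. Since $P$ is locally Lipschitz, $P(\bar t)\le C\epsilon^{1/4}$. It follows that $\|t-t^0\|\le C\epsilon^{1/(4K_1)}$.

*Case 2: $\|\mathsf H_\varphi(F)\|<\epsilon^{1/2}$ for all $\varphi$.* If $r_0$ is not affine, then some $\mathsf H_\varphi(r_0)$ is nonzero, and this case does not occur near $t^0$. Suppose that $r_0$ is affine. Global identification gives $\partial_1r_0\ne0$.

The linear map $b\mapsto\big((\mathsf H_\varphi(m^{\mathrm T}b))_{\varphi\in\Phi},\Sigma^{1/2}b\big)$ is injective. To see this, let $b$ be in its kernel. For small $s\ne0$, the function $F_{sb}$ is affine and $\partial_1F_{sb}\ne0$. Thus $Q(\bar t,sb)=0$ for some $\bar t$, which forces $b=0$.

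Injectivity gives $\|b(t)\|\le C\epsilon^{1/2}$. Since $\Delta_j^tr_0=(t_j^0-t_j)\partial_1r_0$, we conclude that
$$\|t-t^0\|\le C\{\epsilon+\|b(t)\|\}\le C\epsilon^{1/2}.$$

The two cases establish (A.9) with $K=8K_1$, and part (a) follows.

*Step IV: The lower bound.* In Example 4.4, suppose that another parameter gives the same regression function as $\theta_0$. Conditioning on $Z$ shows that the coefficients of the random signs agree. Hence $z^{\mathrm T}(\mathbf e_1\mathbf e_1^{\mathrm T}+B)z$ is a function of $z^{\mathrm T}a_t$ for some $B\in\mathcal V$ and some $t$.

Its gradient is parallel to $a_t$ and $B_{11}=0$, so $\mathbf e_1\mathbf e_1^{\mathrm T}+B=a_ta_t^{\mathrm T}$. The equations defining $\mathcal V$ now read $t_j^2=t_{j+1}$ and $t_p^2=0$. Thus $t=0$ and $B=0$, which proves global identification.

Take $\tau=cn^{-1/2^p}$ with $c$ small. By (4.4), $\theta_\tau\in\Theta_n(\theta_0)$ and (A.3) applies. Both the index and the linear coefficients have moved by order $\tau$. This proves part (b). ∎

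*Proof of Remark 1.* Let $e=\mu_{\theta_0}-\mu_\theta$ and $b=\beta_0-\beta$. The Fourier argument of Lemma 1(b), applied to a smooth compactly supported extension of $m$, gives $\|E(em)\|\le Cd$. Hence $\Sigma b=E\{e(X-m)\}=O(d)$, and (A.7) improves to $Q\le Cd^2$.

With $s=t-t^0$, the quadratic part of $Q$ at $(t^0,0)$ is
$$\sum_{j,\varphi}\langle\Delta_j^{t^0}m^{\mathrm T}b-s_j\partial_1r_0,\varphi\rangle^2+b^{\mathrm T}\Sigma b.$$
It vanishes only if $X^{\mathrm T}b-\alpha_{01}\eta_0'(\Lambda)s^{\mathrm T}Z_{-1}$ is a function of $\Lambda=Z^{\mathrm T}\alpha_0$. When $\mathbf D$ is nonsingular, this forces $(s,b)=0$. Thus $\|\zeta-\zeta_0\|\le Cd$ locally, and the proof ends as in Section A.2. ∎

### A.6. Proofs of Theorems 5 and 6

Under $H_0$, we have $T_n\le\sqrt n\,U_n$, so Markov's inequality gives the level. Now let $\theta\in\Theta$ be any true value, and suppose that $U_n\le C_0/(\gamma\sqrt n)$. If the test does not reject, some $\bar\theta\in\Theta$ satisfying $H_0$ has $d(\theta,\bar\theta)\le2C_0/(\gamma\sqrt n)$. By (A.5), $\|\mathbf A\zeta-\boldsymbol\delta\|\le C(\gamma^2n)^{-1/(4q+2)}$. This proves Theorem 5(a).

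For Theorem 5(b), take $\tau=\rho_n/2$ in Example 4.2. Then $\theta_\tau^+$ satisfies the null hypothesis, while $\theta_\tau^-$ has $\beta_1=\rho_n$. By (4.3), the total variation distance between their sample laws tends to zero.

Theorem 6(a) follows from Theorem 2(a) and Markov's inequality, because selection is correct whenever $\|\hat\zeta-\zeta\|<\rho_n/2$.

For Theorem 6(b), take $\tau=2\rho_n$. For large $n$, both $\theta_\tau^+$ and $\theta_\tau^-$ belong to $\Theta(\rho_n)$, and their supports differ at $\beta_1$. By (4.3), their Kullback–Leibler divergence is bounded. The two error probabilities of any selection rule therefore sum to at least $e^{-\mathrm{KL}}/2$, which is bounded away from zero. ∎
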